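\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Bounded, Oscillatory, and Arbitrarily Slow Learning\\
in Nearly Zero-Sum Rock-Scissors-Paper Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two reinforcement learners with perfect memory conserve an energy in the
zero-sum rock-scissors-paper game. When the game is perturbed, simulations show
the energy diverging as play approaches a heteroclinic network. We prove that
the energy can instead follow any prescribed history that is sufficiently high
and sufficiently slow. This holds for every $3\times3$ game that is close
enough to a zero-sum rock-scissors-paper game with tie reward in $(-1,1)$ and
is not itself equivalent to a zero-sum game. The permitted speed is
proportional to the distance from the zero-sum games, which is optimal up to a
constant, and the relative error is at most of the same order. Each such game
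therefore has bounded chaotic trajectories, oscillatory trajectories, and
trajectories that approach the boundary arbitrarily slowly. The chaos survives
memory decay up to a rate proportional to the same distance, for either sign of
the total tie reward. We make no claim that these trajectories are typical.
\end{abstract}

\maketitle

When several agents learn side by side, each changes the problem that the
others are trying to solve. This happens among competing organisms, traders,
and learning algorithms. A basic question about such a collective is whether it
keeps its behavioral diversity, or whether actions fall out of use for longer
and longer periods.

Sato and Crutchfield \cite{SC} derived coupled replicator equations for this
setting and, continuing Ref.~\cite{SAF}, applied them to rock-scissors-paper
with tie rewards $\epsilon_X$ and $\epsilon_Y$. They describe a clear division.
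With perfect memory and $\epsilon_X+\epsilon_Y=0$ the flow is Hamiltonian
\cite{Hof96}, and its energy keeps every action in use. With a nonzero sum they
report transients to heteroclinic cycles on the boundary, with subexponentially
growing residence times when the sum is negative. With memory decay they find
chaos when the sum is positive. See also Ref.~\cite{SAC}.

Here we show that this division cannot be strengthened to a statement about all
trajectories. Near each zero-sum game with $|\epsilon_X|<1$, the energy can be
made to rise, fall, or stay level at will once it is high enough. The direction
of the perturbation does not matter, provided it destroys the zero-sum
structure. The resulting final motions resemble those of the three-body problem
\cite{Moser}.

Rigorous work on the non-zero-sum game has concentrated on the boundary.
Switching near the heteroclinic network and the stability of its cycles were
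studied in Refs.~\cite{AC,Ols,GC}. In particular, the win-loss cycle is
essentially asymptotically stable when $\epsilon_X+\epsilon_Y<0$. Return maps
along the boundary faces were studied in Ref.~\cite{OT}. The closest
construction is that of van Strien and Sparrow \cite{vSS} for fictitious play.
Their chaotic orbits either all reach equilibrium or all fail to converge to
it, according to the parameter. With memory decay, learning converges in
zero-sum games \cite{HH,LPS} and reaches a neighborhood of equilibrium in
nearby games \cite{HBP}.

We borrow two ideas. One is the piecewise linear description of replicator
dynamics near the boundary \cite{Cha,GH,ADP}, whose zero-sum form was studied
in Ref.~\cite{OvS}. The other is to steer a slow variable by switching between
periodic orbits of a horseshoe \cite{GT,BG}, which is related to the blenders
of Ref.~\cite{BD}. The new ingredient is an explicit horseshoe, present for
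every tie reward in $(-1,1)$, whose periodic orbits give both signs of drift
for every such perturbation.

The model has two agents $X$ and $Y$ with three actions each and reward
matrices $A$ and $B$. Only differences between an agent's memories matter, so
we apply the orthogonal projection $\Pi$ onto vectors with zero sum. The
equations of Ref.~\cite{SC} are then
\begin{equation}
\dot Q^X=\Pi A{\bf y}-\alpha_XQ^X,\qquad
\dot Q^Y=\Pi B{\bf x}-\alpha_YQ^Y,\qquad
x_i\propto e^{\beta_XQ^X_i},\qquad y_i\propto e^{\beta_YQ^Y_i}.
\label{model}
\end{equation}
Here $\alpha_X,\alpha_Y\ge0$ are the memory decay rates, and we write
$\alpha=\max(\alpha_X,\alpha_Y)$. Rock-scissors-paper is the game
$(A_{\epsilon_X},A_{\epsilon_Y})$, where
\begin{equation}
A_\epsilon=\begin{bmatrix}\epsilon&1&-1\\-1&\epsilon&1\\1&-1&\epsilon
\end{bmatrix}.
\end{equation}

Consider any game $(A,B)$ near the zero-sum game $(A_\epsilon,A_{-\epsilon})$.
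Since $\Pi A_\epsilon\Pi$ is invertible on the range of $\Pi$, there is a
unique interior Nash equilibrium $({\bf x}^*,{\bf y}^*)$, and it is nearly
uniform. Using the Frobenius inner product on matrices, put
\begin{equation}
G=\Pi(A+\rho B^{T})\Pi,\qquad \delta=\|G\|,
\end{equation}
where $\rho\approx1$ is chosen to minimize $\delta$. Thus $G$ is orthogonal to
$\Pi B^T\Pi$. We have $\delta=0$ exactly when the game becomes zero-sum after
rescaling one agent's rewards and adding terms that depend only on the
opponent's action. For rock-scissors-paper,
$\delta=|\epsilon_X+\epsilon_Y|\sqrt{6/(3+\epsilon_Y^2)}$.

The energy is
\begin{equation}
H=\frac1{\beta_X}\sum_ix_i^*\log\frac{x_i^*}{x_i}
 +\frac\rho{\beta_Y}\sum_iy_i^*\log\frac{y_i^*}{y_i}.
\end{equation}
It diverges exactly at the boundary, and it is comparable to $|Q|$ when large.
With $\tilde{\bf x}={\bf x}-{\bf x}^*$ and $\tilde{\bf y}={\bf y}-{\bf y}^*$,
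differentiation gives
\begin{equation}
\dot H=\tilde{\bf x}\cdot G\tilde{\bf y}
-\alpha_X\,\tilde{\bf x}\cdot Q^X-\rho\alpha_Y\,\tilde{\bf y}\cdot Q^Y.
\label{Hdot}
\end{equation}
We call an agent's most probable action its \emph{leader}.

\medskip
\noindent\textbf{Theorem.}
{\it Fix $\epsilon\in(-1,1)$ and $\beta_X,\beta_Y>0$. There are constants
$c,C,E_0>0$ and a neighborhood $\mathcal U$ of $(A_\epsilon,A_{-\epsilon})$,
among all pairs of $3\times3$ matrices, with the following property. Let
$(A,B)\in\mathcal U$ have $\delta>0$, and let $E:\mathbb R\to[E_0,\infty)$
satisfy
\begin{equation}
|E(t)-E(t')|\le c\delta|t-t'|\quad\text{and}\quad \alpha E(t)\le c\delta
\qquad\text{for all }t,t'.
\label{slow}
\end{equation}
Then some trajectory of Eqs.~(\ref{model}) obeys
\begin{equation}
\left|\log\frac{H(t)}{E(t)}\right|\le C\delta
\qquad\text{for all }t\in\mathbb R.
\label{track}
\end{equation}
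On this trajectory, the pair of leaders present at time $t$ is held for a total
time between $E(t)/C$ and $CE(t)$. If $E$ is constant, the trajectories obeying
Eq.~(\ref{track}) form a compact invariant set with topological entropy at
least $1/(CE)$.}
\medskip

Consider first perfect memory, $\alpha=0$. A constant $E$ gives chaos that
stays away from the boundary forever. A profile with $\liminf E<\infty$ and
$\limsup E=\infty$ gives an oscillatory trajectory, which comes arbitrarily
close to the boundary and yet keeps returning to a fixed compact set. Profiles
tending slowly to infinity give arbitrarily slow escape. Any of these futures
can be joined to any of these pasts. In particular, a game in $\mathcal U$ has
only bounded trajectories if and only if $\delta=0$. The speed limit in
Eq.~(\ref{slow}) is optimal up to a constant, since Eq.~(\ref{Hdot}) gives
$|\dot H|\le2\delta$ on every trajectory.

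If $E(t)$ grows like $t^\nu$ with $0<\nu<1$, the $n$th residence time is of
order $n^{\nu/(1-\nu)}$. Thus subexponential slowing does occur, with every
power law and for both signs of $\epsilon_X+\epsilon_Y$. Integrating
Eqs.~(\ref{model}) also shows that, when $E(t)\to\infty$, the time-averaged
strategies are at a distance comparable to $E(t)/t$ from equilibrium. They can
therefore converge to it at any power rate slower than $1/t$ while play itself
approaches the boundary.

Now take rock-scissors-paper with $\alpha_X=\alpha_Y=\alpha$ and
$\beta_X=\beta_Y=1$, and put $\sigma=\epsilon_X+\epsilon_Y\ne0$. For games in
$\mathcal U$, the theorem gives entropy at least $1/(CE_0)$ whenever
$\alpha\le c|\sigma|/E_0$. This order of $\alpha$ is optimal. Indeed,
Eq.~(\ref{Hdot}) also holds with $\rho=1$ and $G=\sigma\Pi$. The term
$\tilde{\bf x}\cdot Q^X$ is now the symmetrized relative entropy of ${\bf x}$
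and ${\bf x}^*$, which is at least $2|\tilde{\bf x}|^2$ by Pinsker's
inequality. Hence
$\dot H\le(|\sigma|/2-2\alpha)(|\tilde{\bf x}|^2+|\tilde{\bf y}|^2)$, and every
trajectory converges to equilibrium when $\alpha>|\sigma|/4$.

We turn to the proof. At high energy each agent mostly plays its leader, so we
begin with the \emph{best-reply flow}
\begin{equation}
\dot Q^X=\Pi A_\epsilon{\bf y},\qquad \dot Q^Y=\Pi A_{-\epsilon}{\bf x},
\label{BR}
\end{equation}
in which ${\bf x}$ and ${\bf y}$ are the pure strategies of the leaders. A
change of leader is \emph{simple} if, at that instant, one agent has exactly
two largest memories and the other has exactly one. The two memories then cross
with nonzero speed, because $|\epsilon|<1$. We abbreviate
\[
w=1-\epsilon^2\in(0,1],\qquad \kappa=4-w.
\]

A \emph{phase} is an interval with fixed, different leaders, so that one agent
wins and the other loses. Let $e_n=\pm\epsilon$ be the winner's tie reward in
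phase $n$. Let $u$ and $u'$ be the margins of the winner's leader over the
winner's actions that would lose and tie, respectively. Let $v$ and $v'$ be the
margins of the loser's leader over the loser's actions that would win and tie.
Then
\[
\dot u=-\dot v=2,\qquad \dot u'=-\dot v'=1-e_n.
\]
The sum $L$ of the four margins is conserved, during ties as well. By
homogeneity we take $L=1$. During the phase the three quantities
\[
s_n=u+v,\qquad m_n=2v'-(1-e_n)v,\qquad 2u'-(1-e_n)u
\]
are constant. The phase ends with \emph{turn} $n$, of which we need two kinds.

If $m_n>0$, then $v$ vanishes first and the loser moves to the winning action.
The next phase starts with $(u,u',v')=(0,m_n/2,s_n)$. We call the turn
\emph{direct} and set $\tau_n=0$.

If $m_n<0$, write $m_n=-w\tau_n$. Now $v'$ vanishes first, at
$v=(1+e_n)\tau_n$, and the loser moves to the tying action. During the tie $v$
falls at rate $1+e_n$, $u$ falls at rate $1-e_n$, and the other two margins
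grow. If $s_n>2\tau_n$, the former loser moves on to the winning action after
time $\tau_n$. The next phase starts with
$(u,u',v')=((1-e_n)\tau_n,0,s_n-2\tau_n)$. We call this turn \emph{tied}.

In both cases $e_{n+1}=-e_n$, and the new phase has $2u'-(1-e_{n+1})u=m_n$.
Using $L=1$, we obtain
\begin{equation}
(3-e_n)s_n=2-m_{n-1}-m_n,\qquad
2(s_n+s_{n+1})=2-m_n+\kappa\tau_n.
\label{rec}
\end{equation}
Phase $n$ lasts for the time
\begin{equation}
d_n=\tfrac12\left[s_n-(1+e_n)(\tau_{n-1}+\tau_n)\right].
\label{dur}
\end{equation}
Once the kinds of the turns are prescribed, Eqs.~(\ref{rec}) are linear.
Conversely, a solution describes a trajectory with only simple changes of leader
if all $d_n>0$, if $m_n>0$ at direct turns, and if $s_n>2\tau_n>0$ at tied
turns. At a tied turn, Eqs.~(\ref{rec}) give
\begin{align}
2\tau_n&=s_n+s_{n+1}-1,\label{tie}\\
4\kappa\tau_n&=\kappa-(3+e_n)m_{n-1}-(3-e_n)m_{n+1}.\label{tie2}
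\end{align}

A \emph{link} consists of three consecutive direct turns, and a \emph{run} of
one, two, or three consecutive tied turns. We use three \emph{blocks}. The
blocks $[1]$ and $[3]$ are a run of that length followed by a link. The block
$[22]$ is two runs of length two, each followed by a link. Every block has an
even number of turns, so we can let the phase after each block's last tie have
$e_n=|\epsilon|$.

A two-sided sequence of blocks is \emph{allowed} if $[3]$ is never directly
followed by $[1]$. In an allowed sequence, if a link joins a run of three to a
run of one, its phase next to the longer run has $e_n\le0$. This property and
Eqs.~(\ref{rec}) are unchanged when the order of the turns is reversed.

\medskip
\noindent\textbf{Lemma 1.}
{\it For $|\epsilon|<1$ and each allowed sequence, Eqs.~(\ref{rec}) have
exactly one bounded solution. It depends continuously on the sequence and
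describes a best-reply trajectory with only simple changes of leader.}
\medskip

\emph{Proof.} Number a link so that turns $0$ and $4$ are tied. Put $g=e_1$,
$a=1+g$, and $b=1-g$, so that $ab=w$ and $a+b=2$. Eliminating $m_1,m_2,m_3$
from Eqs.~(\ref{rec}) gives
\begin{equation}
\begin{aligned}
2s_2&=b(s_1-a\tau_0),&\qquad 2s_1+bs_2+2s_3&=2,\\
2s_3&=a(s_4-b\tau_4),& 2s_2+as_3+2s_4&=2.
\end{aligned}
\label{link}
\end{equation}
These equations have a unique solution. With $\chi=w/[\kappa(8-w)]$, it gives
\begin{align}
s_1&=\frac4{8-w}+\chi(w\tau_0+8\tau_4)-\frac{gw}{\kappa}\tau_0,\label{s1}\\
m_3&=\frac{2b}{\kappa(8-w)}
 \left[b\kappa+w(8+b^2)\tau_4-4a(2+a)\tau_0\right].\label{m3}
\end{align}
The formulas for $s_4$ and $m_1$ follow by exchanging $\tau_0$ with $\tau_4$
and $g$ with $-g$. Equations~(\ref{rec}) also give
$m_{-1}=(2+a)s_1-a-(4+a^2)\tau_0$. Substituting Eq.~(\ref{s1}) and comparing
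with Eq.~(\ref{m3}), we find
\begin{equation}
(4+a^2)m_3=2b^2(a\tau_4+2\tau_0)+2b\,m_{-1}.
\label{m3b}
\end{equation}
Finally, a phase between two tied turns has
\begin{equation}
s_n=\frac{2+w(\tau_{n-1}+\tau_n)}{3-e_n},\qquad d_n=\frac{1-s_n}{1-e_n}.
\label{inner}
\end{equation}

Insert Eqs.~(\ref{s1}) and (\ref{inner}) into Eq.~(\ref{tie}). This gives a
closed system for the tie times, which we call the \emph{tie equations}. Their
constant terms are positive, since $4/(8-w)$ and $2/(3-e_n)$ exceed $1/2$.
Their coefficients are nonnegative. Indeed, when $g>0$ the last term of
Eq.~(\ref{s1}) is cancelled by the opposite term from a second link, or is
dominated by $w\tau_0/(3+g)$ from Eq.~(\ref{inner}).

The coefficients on the right of Eq.~(\ref{tie}) add up to at most $6/7$ for an
isolated tie, $4/3$ for the middle of a run of three, and $3/7+1/3+1$
otherwise. So the tie equations define a monotone contraction in the supremum
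norm, with constant at most $0.9$. Their unique bounded solution is positive
and depends continuously on $|\epsilon|$ and on the sequence.

We claim that
\begin{equation}
m_1,m_3>0\ \text{in each link},\qquad
s_n<1\ \text{in each phase next to a tied turn}.
\label{cond}
\end{equation}
This will finish the proof. By Eq.~(\ref{tie}), it gives
$s_n,s_{n+1}>2\tau_n$ at tied turns. Equations~(\ref{dur}), (\ref{link}), and
(\ref{inner}) then make all durations positive. They also give $s_2<b/2$ and
$s_3<a/2$, so that $m_2=2(1-s_2-s_3)>0$.

At $\epsilon=0$ the contraction preserves the bounds $1/8\le\tau\le3/10$ at the
ends of runs and $1/8\le\tau\le2/5$ in their middles. Indeed, these bounds put
Eq.~(\ref{s1}) in $[5/8,7/10]$ and the $s_n$ of Eq.~(\ref{inner}) in
$[3/4,9/10]$. Also $7m_3=2+6\tau_4-8\tau_0>0$, and likewise for $m_1$. Thus
Eq.~(\ref{cond}) holds at $\epsilon=0$.

Suppose it fails for some $|\epsilon|<1$. The allowed sequences form a compact
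shift-invariant set, so there is a first such value. There all the inequalities
hold weakly, and some sequence has an equality. In particular $\tau\le1/2$ for
every tie, and $s\ge2\tau$ for both adjacent phases. If one of these phases has
$e_n=-g$, and the turn at its other end has value $m$, then
$(2+a)s=2+w\tau-m$. Therefore
\begin{equation}
(4+a^2)\tau\le2-m.
\label{ub}
\end{equation}
This holds for either choice of $g=\pm\epsilon$, with $a=1+g$. We now exclude
both kinds of equality.

Suppose that a phase next to a tie has $s=1$. Give it the number $-1$ and put
$g=e_{-1}$. Then $-m_{-2}-m_{-1}=b$. If only one of these two turns were tied,
we would have $a\tau\ge1$, which is impossible. So both are tied, and
$a(\tau_{-2}+\tau_{-1})=1$. Applying Eq.~(\ref{ub}) to phases $-2$ and $0$ and
adding gives
\[
-m_{-3}-m_0\ge b^2/a.
\]
Runs have length at most three, so exactly one of turns $-3$ and $0$ is tied.
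By reversal we may take it to be turn $0$. Then $a^2\tau_0\ge b$, and a link
follows. In that link Eq.~(\ref{ub}) gives $\tau_4\le2/(4+a^2)\le1/(2a)$. Hence
$m_3\ge0$ implies $4a(2+a)\tau_0\le b(\kappa+4+b^2/2)$. The two bounds on
$\tau_0$ yield the contradiction
\[
8\le a\kappa+wb/2\le4a+b/2<8.
\]

Suppose next that $m_3=0$ in some link. Reversal covers $m_1=0$. By
Eq.~(\ref{m3b}) we have $m_{-1}<0$, so turn $-1$ is tied.
Equations~(\ref{m3}) and (\ref{m3b}) become
\begin{equation}
4a(2+a)\tau_0=b\kappa+w(8+b^2)\tau_4,\qquad
\tau_{-1}=\tau_4+2\tau_0/a.
\label{edge}
\end{equation}
There are three cases.

(i) If $g\le0$, then $a\le1\le b$. Equation~(\ref{edge}) gives $\tau_0>1/4$ and
then $\tau_{-1}>1/2$, which is impossible.

(ii) If $g>0$ and turn $5$ is tied, Eq.~(\ref{tie2}) gives $\tau_4>1/4$. Since
$\kappa=2a+b^2\ge2a$, Eq.~(\ref{edge}) gives $\tau_0\ge b/4$. On the other
hand, Eqs.~(\ref{edge}) and (\ref{ub}) give
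\[
(4+a^2)/4+8\tau_0\le(4+a^2)\tau_{-1}\le2+w\tau_0.
\]
Thus $7\tau_0\le(4-a^2)/4\le b$, a contradiction.

(iii) If $g>0$ and turn $5$ is direct, the run ending at $0$ has length two,
because the sequence is allowed. Subtracting its two tie equations gives
\[
(2-\chi w+gw/\kappa)(\tau_{-1}-\tau_0)=8\chi(\tau_{-5}-\tau_4).
\]
We have $\tau_{-1}-\tau_0>\tau_4$ by Eq.~(\ref{edge}), and $\tau_{-5}\le2/5$ by
Eq.~(\ref{ub}). Also
$2+\chi(8-w)+gw/\kappa=(8-bw)/\kappa\ge7/\kappa$. It follows that
$7\tau_4<\frac{16}5w/(8-w)$. But the constant term in the equation for the
isolated tie $4$ gives $7\tau_4\ge\frac72w/(8-w)$. This contradiction proves
Eq.~(\ref{cond}). \hfill$\square$
\medskip

The next step is to find periodic orbits on which the agents' actions are
correlated in opposite ways. The pair of leaders repeats after six phases, and
a shift by two or four phases relabels the actions cyclically. Repeating $[1]$
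therefore gives an orbit $\Gamma_0$ that closes after three blocks and is
invariant under relabeling. Repeating $[3]$ gives an orbit that closes after
one block. Call its three relabelings $\Gamma_1,\Gamma_2,\Gamma_3$. Let $Z_i$
be the time average of $\Pi{\bf x}{\bf y}^T\Pi$ over $\Gamma_i$.

For example, at $\epsilon=0$ the orbit $\Gamma_0$ has $\tau=1/8$ and is tied
for $1/7$ of the time. The other three have tie times $(3/10,2/5,3/10)$ and are
tied for $5/9$ of the time. Independent uniform play is tied for $1/3$ of the
time.

\medskip
\noindent\textbf{Lemma 2.}
{\it For $|\epsilon|<1$, the matrices $Z_0,\dots,Z_3$ lie in the
three-dimensional space
\[
\mathcal Z=\{Z=\Pi Z\Pi:\ \langle Z,\Pi A_\epsilon\Pi\rangle=0\},
\]
and their convex hull is a neighborhood of $0$ in $\mathcal Z$.}
\medskip

\emph{Proof.} The derivative of $\max_jQ_j^X$ is
${\bf x}\cdot\Pi A_\epsilon\Pi{\bf y}$. It has mean zero on a closed orbit, so
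$Z_i\in\mathcal Z$. The means of $\dot Q^X$ and $\dot Q^Y$ vanish too, so both
mean strategies are uniform. Hence each entry of $Z_i$ is the fraction of time
spent at that pair of actions, minus $1/9$.

Consider a repeated block with $J$ turns, total tie time $\Theta$, and duration
$P$. Equation~(\ref{dur}) gives $2P=\sum s_n$. Summing the first of
Eqs.~(\ref{rec}) separately over even and odd $n$ gives
$(8+w)P=3(J-\sum m_n)$. Summing the second gives
$8P=2J-\sum m_n+\kappa\Theta$. Consequently
\begin{equation}
(16-w)(3\Theta-P)=3(12\Theta-J).
\end{equation}
So $\operatorname{tr}Z_i=\Theta/P-1/3$ has the sign of $12\Theta-J$.

For $[1]$ we have $J=4$, and Eq.~(\ref{tie2}) gives $\Theta<1/4$. Thus
$\operatorname{tr}Z_0<0$. For $[3]$ we have $J=6$. Call its tie times
$\tau,\tau',\tau''$. Equation~(\ref{tie2}) gives $\tau'>1/4$. Add the two outer
tie equations, keeping on the right only the constants and the terms in
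$\tau'$:
\[
2(\tau+\tau'')\ge\frac8{8-w}+\frac{12+6w\tau'}{8+w}-2>\frac12.
\]
Thus $\Theta>1/2$ and $\operatorname{tr}Z_1>0$.

These three ties occur at three different actions. Their times are not all
equal, since Eq.~(\ref{tie2}) would then give $\tau<\tau'$. So $Z_1$ is not
invariant under relabeling.

The space $\mathcal Z$ is the sum of a line that relabeling fixes and a plane
of traceless symmetric matrices that it rotates through $120^\circ$. The point
$Z_0$ lies on the line. The points $Z_1,Z_2,Z_3$ form an equilateral triangle
around the line, on the other side of the plane. The lemma follows.
\hfill$\square$
\medskip

The unit matrix $G/\delta$ is orthogonal to $\Pi B^T\Pi$, which is close to
$-\Pi A_\epsilon\Pi$. So $G/\delta$ is close to the unit sphere of
$\mathcal Z$. By Lemma~2 there is a $\gamma>0$ such that every game in a small
enough $\mathcal U$ has indices $i_+$ and $i_-$ with
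\begin{equation}
\langle G,Z_{i_+}\rangle\ge2\gamma\delta,\qquad
\langle G,Z_{i_-}\rangle\le-2\gamma\delta.
\label{both}
\end{equation}

We now return to the smooth equations. Rescale $\hat Q=Q/M$ and $\hat t=t/M$,
and consider the limit
\begin{equation}
M\to\infty,\qquad \alpha M\to0,\qquad (A,B)\to(A_\epsilon,A_{-\epsilon}).
\label{limit}
\end{equation}

\medskip
\noindent\textbf{Lemma 3.}
{\it Take a finite best-reply trajectory with only simple changes of leader,
none at its endpoints. In the limit (\ref{limit}), rescaled solutions of
Eqs.~(\ref{model}) whose initial points tend to its initial point converge to
it uniformly. Their derivatives $D\hat Q$ with respect to the initial point are
bounded, and converge to those of the best-reply flow locally uniformly away
from the changes of leader. The integral of $|D{\bf x}|+|D{\bf y}|$ over
$\hat t$ is bounded.}
\medskip

\emph{Proof.} Where both leaders are unique, the rescaled vector field
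converges locally in $C^1$ to a constant. Suppose $X$ changes from action $j$
to $j'$, and put $z=\hat Q^X_{j'}-\hat Q^X_j$. Near this point, up to terms
that tend to zero in $C^1$, the velocity of $\hat Q^X$ is constant. The
velocity of $\hat Q^Y$ is a constant plus $V\psi(z)$, where
$\psi(z)=1/(1+e^{-\beta_XMz})$ and $V$ is column $j'$ minus column $j$ of
$\Pi B$.

The speed $\dot z$ tends uniformly to a constant $v_0>0$. This gives
convergence of the solutions, with exactly one change of leader. It also shows
that the positive function $\psi'(z(\hat t))$ concentrates at the crossing,
with integral tending to $1/v_0$. Gronwall's inequality now bounds $D\hat Q$,
and with it the stated integral. In the limit, $D\hat Q^X$ is unchanged by the
crossing and $D\hat Q^Y$ jumps by $V\,Dz/v_0$. The best-reply flow has the same
jump, since its crossing time varies by $-Dz/v_0$. Changes of $Y$'s leader are
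treated in the same way. \hfill$\square$
\medskip

To obtain maps, cut each trajectory in the second phase of each block's last
link, on the transverse section $u=v$. At $L=1$, use as coordinates the values
$p=\tau_0$ and $q=\tau_4$ found by continuing Eqs.~(\ref{rec}) to the ends of
that link. These are affine coordinates, because Eqs.~(\ref{link}) are uniquely
solvable. Continuing Eqs.~(\ref{rec}) through the next block $\omega$ defines
an affine map $\Phi_\omega:(p,q)\mapsto(p',q')$ of the plane. Solving the tie
equations inside the block, with $p$ and $q'$ as boundary data, puts this map
in the form
\begin{equation}
(q,p')=\Psi_\omega(p,q'),\qquad \operatorname{Lip}\Psi_\omega\le0.9.
\label{cross}
\end{equation}
Here and below we use the maximum norm.

Let $\Lambda_\omega$ be the set of points at which the trajectories of Lemma~1
enter a block $\omega$. These three sets are compact. They are disjoint, since
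a point determines the length of the next run. All points near $\Lambda_\omega$
make the same simple changes of leader up to the next section.

Extend $(p,q)$ to be constant along rays, and take $\ell=\log H$ as the third
coordinate on the section. This is a regular coordinate at high energy, since
$H(M\hat Q)/M\to L(\hat Q)/3$ there in $C^1$. For $(p,q)$ in a fixed small
neighborhood of $\Lambda_\omega$, and for $H\ge E_0/2$ with
$\alpha H\le\delta$, the smooth flow carries one section to the next by
\begin{equation}
(p',q')=\Phi_\omega(p,q)+f,\qquad \ell'=\ell+h,\qquad t'=t+e^\ell\theta.
\label{map}
\end{equation}
The functions $f,h,\theta$ of $(p,q,\ell)$ depend on $\omega$ and on the
current labeling. They satisfy
\begin{equation}
\|f\|_{C^1}\le\eta,\qquad \|h\|_{C^1}\le C\delta,\qquad
\|\theta\|_{C^1}\le C,\qquad \theta\ge1/C.
\label{est}
\end{equation}
From now on $C$ denotes constants that depend only on
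$\epsilon,\beta_X,\beta_Y$. The number $\eta$ can be made as small as we wish
by shrinking $\mathcal U$ and increasing $E_0$.

The bounds on $f$ and $\theta$ follow from Lemma~3 and compactness, with $M$
the initial energy. For $h$, integrate Eq.~(\ref{Hdot}) in the rescaled
variables. Every term carries a factor $\delta$ or $\alpha M\le\delta$. After
this factor is removed, Lemma~3 bounds both the integral and its derivative
with respect to the initial point. The same argument shows that $\log H$ varies
by at most $C\delta$ within the block. Each pair of leaders is held for a time
comparable to $H$, again by Lemma~3 and compactness.

It is convenient to define Eqs.~(\ref{map}) everywhere. Multiply $f$, $h$, and
$\theta-1$ by a fixed cutoff that equals one near $\Lambda_\omega$, and replace
their argument $\ell$ by the nearest permitted value. After adjusting
constants, Eqs.~(\ref{est}) hold globally as bounds on values and Lipschitz
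constants. We will check that the orbits we construct remain, after a short
initial segment, where the maps are unmodified.

\medskip
\emph{Proof of the theorem.} Fix a starting time $t_0$, put $p_0=0$ and
$\ell_0=\log E(t_0)$, and leave $q_0$ free. Iterate Eqs.~(\ref{map}) along an
allowed sequence, with $k$ counting blocks. Equation~(\ref{cross}) holds up to
an error whose size and Lipschitz constant are at most $2\eta$.

For small $\eta$ and $\delta$, the differences between the orbits of two values
of $q_0$ satisfy
\begin{equation}
|\Delta p_k|\le|\Delta q_k|,\qquad
|\Delta\ell_k|\le20C\delta|\Delta q_k|,\qquad
|\Delta q_k|\le0.95|\Delta q_{k+1}|.
\label{cone}
\end{equation}
The first two inequalities hold at $k=0$. If they hold at $k$, then both
$|\Delta q_k|$ and $|\Delta p_{k+1}|$ are at most
\[
0.9\max(|\Delta q_k|,|\Delta q_{k+1}|)+2\eta|\Delta q_k|.
\]
This gives the third inequality at $k$ and the first at $k+1$. The second
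follows from $|\Delta\ell_{k+1}|\le21C\delta|\Delta q_k|$.

Thus $q_0\mapsto q_k$ is a homeomorphism of $\mathbb R$. For a large constant
$R$, let $I_k$ be the nonempty compact interval of $q_0$ on which $|q_k|\le R$.
It depends only on the first $k$ blocks. For $q_0\in I_k$, let $S$ be the
largest of $|p_j|,|q_j|$ with $j\le k$. Equation~(\ref{cross}) gives
$S\le\max(R,0.9S+C)$, and hence $S\le R$. So the intervals $I_k$ are nested.

Compare this orbit with a solution from Lemma~1 that has the same $r$ blocks
before and after section $j$, where $r\le j\le k-r$. By Eq.~(\ref{cross}), the
distances $\zeta$ between their section points satisfy
$\zeta_i\le0.9\max(\zeta_{i-1},\zeta_i,\zeta_{i+1})+2\eta$ inside this window.
Iterating gives
\begin{equation}
\zeta_j\le2R(0.9)^r+20\eta.
\label{shadow}
\end{equation}

Choose $r$ large and $\eta$ small, with $\mathcal U$ and $E_0$ to match, so
that two things hold. First, the cutoffs equal one within this distance of the
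sets $\Lambda_\omega$. Second, on a smooth loop that starts within this
distance of $\Gamma_i$, the average of $\tilde{\bf x}\tilde{\bf y}^T$ is within
$\gamma/2$ of $Z_i$. Lemma~3 permits this. If $\alpha H\le2c\delta$ at the
start of the loop and $c$ is small, Eqs.~(\ref{Hdot}) and (\ref{both}) show
that the mean of $\pm\dot H$ on a loop near $\Gamma_{i_\pm}$ is at least
$\gamma\delta$. Such a loop increases $\pm\ell$ by at least $\delta/C$.

Define an \emph{up word} or a \emph{down word} to be $[22][1]^j$ followed by
$N$ loops of $\Gamma_{i_+}$ or $\Gamma_{i_-}$, respectively. Each block $[1]$
rotates the labeling, so there is a $j\in\{0,1,2\}$ that leads to the required
orbit. The value $j+3$ works as well, which gives two versions of each word.
Every concatenation of words is allowed.

Let $D_k=\ell_k-\log E(t_k)$. As long as $|D_k|\le\log2$, the energy is in the
permitted range and $\alpha H\le2c\delta$. Each block then changes $\ell$ by at
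most $C\delta$ and $\log E$ by at most $Cc\delta$. If a word ends at $k$ and
$q_0\in I_k$, Eq.~(\ref{shadow}) shows that all but a bounded number of its
blocks belong to loops near the chosen $\Gamma_i$. This number is independent
of $N$.

Fix $N\ge r$ so large that an up word raises $\ell$ by at least $2\delta$ and a
down word lowers it by at least $2\delta$. Then reduce $c$ so that $\log E$
changes by at most $\delta$ during a word. Now up words increase $D$ and down
words decrease it. Within any word, $D$ changes by at most $C_1\delta$, for a
constant $C_1$.

We must choose one word for all of $I_k$, so we need $D_k$ to be nearly constant
there. By Eq.~(\ref{cone}), $\ell_k$ varies over $I_k$ by at most $C\delta$.
The time varies by at most
\[
C\sum_{j<k}e^{\ell_j}(0.95)^{k-j}
\le Ce^{\ell_k}\sum_{j<k}(0.95\,e^{C\delta})^{k-j}\le Ce^{\ell_k}.
\]
By Eq.~(\ref{slow}), $D_k$ therefore varies by at most $C_2\delta$, for a
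constant $C_2$.

At the start, and at the end of each word, choose a down word if $D_k>0$
somewhere on $I_k$, and an up word otherwise. In the first case
$D_k\ge-C_2\delta$ throughout $I_k$, and in the second $D_k\le0$ throughout.
Since $D_0=0$, induction gives $|D_k|\le(C_1+C_2)\delta$ at the ends of words
and $|D_k|\le(2C_1+C_2)\delta$ within them. Shrink $\mathcal U$ so that the
last bound is below $\log2$. This closes the induction.

Take $q_0$ in the intersection of the $I_k$. By Eq.~(\ref{shadow}), the maps
are unmodified along its orbit after the first $r$ blocks. From then on we have
a solution of Eqs.~(\ref{model}) that obeys Eq.~(\ref{track}) and has the
stated residence times. Those $r$ blocks end before time
$t_0+Cr[E(0)+c\delta|t_0|]$, which tends to $-\infty$ with $t_0$ when $\delta$
is small. Let $t_0\to-\infty$ and renumber the blocks from time zero. A
diagonal subsequence, along which the blocks and section points converge, gives
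the required trajectory on all of $\mathbb R$.

Finally, let $E$ be constant. Fix the first word and use both versions of each
of the next $k$ words. Starting after the first word, this gives $2^k$ forward
trajectories obeying Eq.~(\ref{track}), whose block sequences differ before
time $C(k+1)E$. The sets $\Lambda_\omega$ have disjoint neighborhoods, and the
sections are crossed transversally. So two such trajectories that stay within a
small fixed distance of each other have the same blocks. The $2^k$ trajectories
are therefore separated. The compact set of points whose futures obey
Eq.~(\ref{track}) thus has entropy at least $1/(CE)$. Its largest invariant
subset has the same entropy. \hfill$\square$
\medskip

Several questions remain. The construction selects its initial conditions with
increasing precision, so it does not conflict with simulations in which
randomly chosen trajectories approach a heteroclinic cycle. It also does not
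show that the chaotic sets attract when memory decays. We have not estimated
the size of $\mathcal U$, and it would be useful to know how far from zero-sum
the bounded trajectories persist. For more actions or more agents, the natural
first step is an analogue of Lemma~2.

We constructed a horseshoe for rock-scissors-paper whose periodic orbits
correlate the two agents' actions in opposing ways. In every sufficiently close
game that is not equivalent to a zero-sum game, one of these orbits gains
energy and another loses it. Alternating between them realizes every
sufficiently high and slow energy history. Near these games, the rewards alone
do not decide whether agents with perfect memory keep all their actions in use,
or how quickly they abandon them.

\begin{thebibliography}{99}

\bibitem{SC} Y. Sato and J. P. Crutchfield, Phys. Rev. E {\bf 67}, 015206(R)
(2003); arXiv:nlin/0204057.

\bibitem{SAF} Y. Sato, E. Akiyama, and J. D. Farmer, Proc. Natl. Acad. Sci. USA
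{\bf 99}, 4748 (2002).

\bibitem{Hof96} J. Hofbauer, J. Math. Biol. {\bf 34}, 675 (1996).

\bibitem{SAC} Y. Sato, E. Akiyama, and J. P. Crutchfield, Physica D {\bf 210},
21 (2005).

\bibitem{Moser} J. Moser, {\it Stable and Random Motions in Dynamical Systems}
(Princeton University Press, 1973).

\bibitem{AC} M. A. D. Aguiar and S. B. S. D. Castro, Physica D {\bf 239}, 1598
(2010).

\bibitem{Ols} C. Olszowiec, {\it Complex behaviour in cyclic competition
bimatrix games}, arXiv:1605.00431.

\bibitem{GC} L. Garrido-da-Silva and S. B. S. D. Castro, {\it Cyclic dominance
in a two-person Rock-Scissors-Paper game}, arXiv:1607.08748.

\bibitem{OT} C. Olszowiec and D. Turaev, {\it On the non-transverse homoclinic
channel of a center manifold}, arXiv:1805.10448.

\bibitem{vSS} S. van Strien and C. Sparrow, Games Econ. Behav. {\bf 73}, 262
(2011); arXiv:0903.4847, Theorem 1.2.

\bibitem{HH} J. Hofbauer and E. Hopkins, Games Econ. Behav. {\bf 52}, 133
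(2005).

\bibitem{LPS} S. Leonardos, G. Piliouras, and K. Spendlove, arXiv:2106.12928.

\bibitem{HBP} A. Hussain, F. Belardinelli, and G. Piliouras, arXiv:2307.13928.

\bibitem{Cha} T. Chawanya, Prog. Theor. Phys. {\bf 94}, 163 (1995).

\bibitem{GH} A. Gaunersdorfer and J. Hofbauer, Games Econ. Behav. {\bf 11}, 279
(1995).

\bibitem{ADP} H. N. Alishah, P. Duarte, and T. Peixe, Nonlinearity {\bf 33},
469 (2020).

\bibitem{OvS} G. Ostrovski and S. van Strien, Regul. Chaotic Dyn. {\bf 16}, 128
(2011).

\bibitem{GT} V. Gelfreich and D. Turaev, Commun. Math. Phys. {\bf 283}, 769
(2008).

\bibitem{BG} N. Br\"annstr\"om and V. Gelfreich, Physica D {\bf 237}, 2913
(2008).

\bibitem{BD} C. Bonatti and L. J. D\'iaz, Ann. of Math. {\bf 143}, 357 (1996).

\end{thebibliography}

\end{document}
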